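# Spurious Valleys and Isolated Local Minima of Deep ReLU Networks Disappear at Width $N-\log_2N+O(1)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Spurious local minima of deep ReLU networks are known to be common, but those in the standard constructions are flat even after the rescaling symmetry is removed. This paper determines when they can be isolated, and when they can be enclosed by a barrier. For ReLU and leaky ReLU networks with $L\ge2$ hidden layers of width $m$, both become possible at $N=m+\log_2m+O(1)$ samples, with a constant independent of $L$. If $N\le m+\log_2m-7$, then for every dataset almost every parameter has a non-increasing path to a global minimum, although each layer may have fewer neurons than there are samples. If $N\ge m+\log_2m+40$, an open set of datasets has spurious local minima that are strict in every direction except rescaling. With $5m+50$ samples, the largest possible number of such minima is $2^{\Theta(Lm^2)}$. For a family of convolutional networks (CNNs) of arbitrary depth and width, three images suffice.

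## 1 Introduction

A spurious local minimum obstructs training only as far as it is hard to leave. A minimum on a plateau may be left at no cost, whereas a minimum surrounded by higher risk stops every continuous descent.

Liu [1] constructed spurious local minima of deep fully-connected networks and CNNs by fitting groups of samples with the pieces of a piecewise linear function. The theorems of [1] also state that the number of minima grows with the network, when minima related by rescaling are counted once. However, the first-layer neurons of that construction are active on all samples. Their biases can be shifted and the shift undone in the next layer, so each minimum already belongs to a continuum of inequivalent ones. Three questions follow. Can rescaling be the *only* flat direction at a spurious minimum of a deep network? How large can the network be, relative to the dataset, before this becomes impossible? How many such minima can there be?

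A network of width $m$ and depth $L$ has about $Lm^2$ parameters, so a dimension count suggests that $Lm^2$ samples are needed. The true number is shown here to be $m+\log_2m+O(1)$ at every depth $L\ge2$. A sample lying on the kink of a neuron constrains that neuron, and the same sample can do so in many layers. The logarithm is the number of additional samples needed to prevent the neurons of a layer from merging. Below the threshold, merging removes all spurious valleys as well. The familiar sufficient width $N$ therefore improves to $N-\log_2N+O(1)$, and no further.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 explains the two mechanisms. The theorems are stated in Section 5 and proved in Section 6.

## 2 Related Work

Spurious minima that emulate affine models were constructed in [2, 3, 4], and piecewise affine ones in [1]. Exponentially many minima of a single neuron were exhibited in [5]. Minima on kinks and their first-order conditions were studied in [6, 7]. The multipliers used below are a form of these conditions.

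A layer of at least $N$ neurons excludes spurious valleys in shallow networks [8], and in deep networks with suitable strictly monotone activations and a pyramidal top [9]. A last hidden layer of that width excludes compact suboptimal basins for every continuous activation [10]. As noted in [10], rescaling rules out compact basins for ReLU, which is why isolation is defined here modulo rescaling.

Local identifiability from finitely many samples was studied in [11, 12]. The rank condition of [12] excludes samples on kinks and needs as many measurements as free parameters.

Several tools are borrowed. Freeing linearly dependent neurons is used in [8, 9], switching between disjoint subnetworks in [13], and merging neurons with a common activation pattern in [14]. The count of sign vectors is the Kraft-type argument that Perles applied to neighborly simplices [15].

The closest result is that of Sharifnassab, Salehkaleybar and Golestani [16]. For one hidden layer and input dimension $d$, they constructed cup-shaped spurious minima with $N\ge m+2d-2$ samples. The idea of holding kinks in place with nearby samples comes from their work. The present results differ in three ways.

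1. Every layer of an arbitrarily deep network is held in place, with a number of samples independent of the depth.
2. A matching descent theorem is proved at widths below $N$.
3. Isolated minima are counted up to a constant in the exponent, and CNNs are treated.

## 3 Notations and Preliminaries

### 3.1 Notations

The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_S$ is the indicator of a set $S$. Functions on the samples are regarded as vectors in $\mathbb R^N$, and $\delta_i$ is the indicator of sample $i$. The empirical variance of the labels is $\operatorname{Var}(y)$. Implied constants are absolute in the statements of the main results. Inside proofs they may depend on the architecture and other fixed objects.

### 3.2 Deep ReLU Networks

Let $\sigma(t)=\max(t,\alpha t)$ with $0\le\alpha<1$. For samples $(x_i,y_i)\in\mathbb R^{d_0}\times\mathbb R$ and hidden widths $d_1,\dots,d_L$, put
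$$h^0(i)=x_i,\qquad u^l(i)=W^lh^{l-1}(i)+b^l,\qquad h^l(i)=\sigma(u^l(i)),\qquad f(i)=a\cdot h^L(i)+a_0 .$$
The parameter vector is $\theta$ and the risk is $R(\theta)=\frac1N\|f-y\|^2$. Let
$$U^l=\operatorname{span}(\mathbf 1,h^l_1,\dots,h^l_{d_l})\subseteq\mathbb R^N .$$
This is the set of preactivations available to a neuron of layer $l+1$. The *incoming vector* of a neuron consists of its weights and its bias. A neuron with a large bias acts linearly on the samples, so one neuron per layer can carry a signal forward.

### 3.3 Convolutional Neural Networks

An image consists of $P$ pixels in $\mathbb R^m$, or equivalently of $P$ disjoint patches of size $m$. The CNN considered here has $L$ layers of $1\times1$ convolutions with $m$ channels, one such layer with a single channel, global average pooling, and an affine output. Its output is thus the average over the pixels of a fully-connected network with hidden widths $m,\dots,m,1$.

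### 3.4 Definitions: Isolated Minima and Spurious Valleys

A *rescaling* multiplies the incoming vector of each hidden neuron by a positive factor and divides its outgoing weights by that factor. A point $\theta$ is an *isolated local minimum* if, in some neighborhood of $\theta$, every $\theta'$ with $R(\theta')\le R(\theta)$ is a rescaling of $\theta$. It is *spurious* if $R(\theta)>\inf R$. A *spurious valley* is a connected component of a set $\{R<\lambda\}$ on which the infimum of $R$ exceeds its global infimum.

## 4 A Motivating Example

Take the inputs $-2,-1,0,1,2$, the vector $r=(1,-2,2,-2,1)$, the function $f=\max(x,0)$ and the labels $y=f-r$. For a single ReLU neuron $f'=a\sigma(wx+b)+a_0$ with $(a,w,b)$ near $(1,1,0)$,
$$\|f'-y\|^2-\|f-y\|^2=\|f'-f\|^2+2\langle r,f'\rangle=\|f'-f\|^2+2a|b| .$$
The sample on the kink imposes the equation $b=0$ through a first-order penalty. A neuron with $m$ inputs is determined up to scale by $m$ such equations, and different neurons may use the same samples.

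There is an obstruction. If two preactivations $u,v$ never have strictly opposite signs on a sample, then
$$\sigma(u+tv)=\sigma(u)+t\sigma(v)\qquad(t\ge0), \tag{1}$$
so one neuron can absorb the other. A neuron with $m$ samples on its kink is nonzero on only $N-m$ samples, and at most $2^{N-m}$ such sign patterns can conflict pairwise. This suggests the threshold $2^{N-m}\approx m$.

## 5 Main Results

### 5.1 Assumptions

In Theorems 1–3 the network is fully connected, with $L\ge2$ hidden layers of width $m$. The depth $L$ and the slope $\alpha\in[0,1)$ are arbitrary throughout.

### 5.2 Theorems

**Theorem 1.** *Let $m\ge256$ and $N\le m+\log_2m-7$. For every dataset, in any input dimension, each $\theta$ outside a finite union of proper subspaces is joined to a global minimum by a continuous path on which $R$ does not increase. There is no spurious valley and no isolated local minimum, spurious or not.*

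**Theorem 2.** *Let $m\ge5$, $N\ge m+\log_2m+40$ and $\xi>0$. For a nonempty open set of datasets in $(\mathbb R^m\times\mathbb R)^N$, there is an isolated spurious local minimum of risk greater than $(1-\xi)\operatorname{Var}(y)$, and it lies in a spurious valley. If $N\le2m$, the global minimum is zero.*

Local identifiability of $\theta$ from given inputs [12] means that $\theta$ is an isolated minimum for the labels it generates. The proof of Theorem 2 covers these labels too. Hence the least number of inputs from which some network of this width and depth is locally identifiable is also $m+\log_2m+O(1)$.

**Theorem 3.** *Let $m\ge5$. Some dataset of $5m+50$ samples in $\mathbb R^m\times\mathbb R$ has at least $2^{Lm^2}$ isolated spurious local minima, no two related by rescaling and permuting neurons. Every dataset of this size and dimension has at most $2^{O(Lm^2)}$ isolated local minima up to rescaling.*

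**Theorem 4.** *For every $m\ge5$ and $L\ge1$, the CNN of Section 3.3 has an isolated spurious local minimum on some dataset of three affinely independent images with $4m+20$ pixels. It has none on any dataset of two images.*

The data in Theorem 4 can be fitted by a linear model, a case that [1] excludes by assumption.

### 5.3 Proof Sketch

**1. Compress a layer.** Below the threshold, identity (1) frees half of the neurons of a layer with two outputs.

**2. Descend.** The layers are compressed from last to first, keeping the number of outputs at two. The freed neurons then fit the data.

**3. Certify isolation.** Strict inequalities between multipliers at the kinks make the risk grow at first order.

**4. Reuse the samples.** A network close to the identity puts $m$ samples on every kink, using $m+10$ samples in total.

**5. Hold the kinks in place.** Thirty more samples give most of the strict inequalities. A binary code of $\lceil\log_2m\rceil$ samples gives the rest. Variations of this step prove Theorems 3 and 4.

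## 6 Proofs

### 6.1 Two general facts

**Lemma 1.** *At an isolated local minimum $\theta$, every hidden neuron has nonzero incoming and outgoing vectors. For some $\delta>0$, every point of the component of $\{R<R(\theta)+\delta\}$ containing $\theta$ either has risk above $R(\theta)$ or is a rescaling of $\theta$.*

*Proof.* If an incoming vector were zero, its bias could be raised and the change cancelled by the next biases. This is not a rescaling, so all incoming vectors are nonzero. By induction, a rescaling that fixes the layers before $l$ has factors 1 there, and it only multiplies the incoming vectors of layer $l$ by scalars. An outgoing vector therefore cannot vanish, since the incoming vector of that neuron could then be turned freely.

Take a small closed ball $D$ around $\theta$, inside the isolating neighborhood, on which the nonzero entries of $\theta$ stay nonzero. Let $C$ be the set of all rescalings of points of $D$, and $O$ the open set of all rescalings of its interior points.

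The set $C$ is closed. Indeed, along a convergent sequence in $C$, forward induction with the incoming vectors bounds the factors from above. Backward induction with the outgoing vectors bounds them away from zero.

The compact set $D\setminus O$ contains no rescaling of $\theta$. So $R\ge R(\theta)+\delta$ on it for some $\delta>0$, and by invariance on $C\setminus O$. The component in question therefore lies in $C$, where the claim holds. ∎

In particular, an isolated spurious minimum lies in a spurious valley.

**Lemma 2.** *Let $U$ be the space of affine functions of a feature map $h$ on $N$ samples. Every function of $h$ has the form*
$$v+\sum_{s=1}^{N-\dim U}\beta_s\sigma(w-t_s),\qquad v,w\in U. \tag{2}$$
*In particular, the vectors $\sigma(u)$, $u\in U$, span all functions of $h$.*

*Proof.* Choose $w\in U$ separating the distinct values of $h$. The functions $\mathbf 1$, $w$ and $\sigma(w-t)$, $t\in\mathbb R$, span all functions of $w$. Extend a basis of $U$ by functions of the last kind. ∎

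For distinct inputs, the second difference $\sigma(w-t+s)-2\sigma(w-t)+\sigma(w-t-s)$ with small $s>0$ isolates any one sample. Predicting the mean label everywhere except at the farthest label shows that, for $m\ge3$,
$$\inf R\le(1-1/N)\operatorname{Var}(y). \tag{3}$$

### 6.2 Fully-connected networks below the threshold

Put $c=\lfloor\log_2m\rfloor-7\ge1$. Call $\theta$ *generic* if every first-layer neuron has a nonzero weight vector and different preactivations at different inputs. The other parameters lie in a finite union of proper subspaces.

Discard repeated inputs and add auxiliary ones, which do not enter the risk, until there are exactly $n=m+c$ distinct inputs. If $\theta$ is generic, choose them so that it remains generic. In this subsection, all functions are vectors on these $n$ inputs.

#### 6.2.1 Compress a layer

**Lemma 3.** *Let $U\subseteq\mathbb R^n$ have dimension $m+1$, and let $u_j\in U$ and $a_j\in\mathbb R^2$ for $j=1,\dots,m$. These vectors can be moved continuously, keeping $\sum_j\sigma(u_j)a_j^T$ fixed, until at most $m/2$ of the $a_j$ are nonzero. Each $a_j$ is only multiplied by scalars.*

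*Proof.* Write $J=\{j:a_j\ne0\}$, and let $n_j$ be the number of nonzero entries of $u_j$. Among the states reachable by such motions, choose one minimizing first $|J|$ and then $\sum_{j\in J}n_j$.

Let $V_j$ consist of the elements of $U$ that vanish wherever $u_j$ does. Then $\dim V_j\ge m+1-(n-n_j)=n_j-c+1$. Let $D_j$ be the diagonal matrix of the slopes of $\sigma$ at the nonzero entries of $u_j$, with zeros elsewhere. The linear map
$$\prod_{j\in J}V_j\to\mathbb R^{n\times2},\qquad (v_j)\mapsto\sum_{j\in J}(D_jv_j)a_j^T$$
is injective. Otherwise, take a nonzero kernel element, with its sign chosen so that some nonzero entry of some $u_j+tv_j$ moves toward zero. Moving until the first new zero appears preserves the output and lowers $\sum n_j$. Injectivity gives
$$\sum_{j\in J}n_j\le2n+(c-1)|J|. \tag{4}$$

Say that $s\in\{\pm1\}^n$ *fits* $j$ if $s_iu_j(i)\ge0$ for all $i$. Suppose that some $s$ fits five members of $J$. Among five nonzero plane vectors, some three consecutive ones span an angle of at most $4\pi/5$. Hence $a_k=\lambda a_j+\mu a_{j'}$ with $\lambda,\mu\ge0$ for three distinct indices among the five. By (1), the path
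$$u_j+t\lambda u_k,\qquad u_{j'}+t\mu u_k,\qquad(1-t)a_k\qquad(0\le t\le1)$$
preserves the output and lowers $|J|$, a contradiction.

Each $j$ is fitted by $2^{n-n_j}$ sign vectors, so $\sum_{j\in J}2^{-n_j}\le4$. By convexity, the mean of the $n_j$ is at least $\log_2(|J|/4)$. If $|J|>m/2$, this mean exceeds $\log_2m-3\ge c+4$. But (4) and $n\le5m/4$ show that it is less than $c+4$. ∎

#### 6.2.2 Descend to a global minimum

*Proof of Theorem 1.* The output $f$ stays fixed until the last step. A neuron is *idle* if no path of nonzero weights joins it to the output. The incoming vectors of idle neurons can be changed freely.

**Filling the ranks.** For $l=1,\dots,L-1$ in turn, arrange that $\dim U^l=m+1$ as follows. While the dimension is smaller, some $h^l_j$ is an affine combination of the other neurons of its layer. Transfer its outgoing weights to them and to the next biases, keeping $u^{l+1}$ fixed. Then change its incoming vector so that $\dim U^l$ increases. Lemma 2 allows this, because $h^{l-1}$ takes at least $m+1$ distinct values. The requirement on the new vector is open, so genericity can be preserved.

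**Short subnetworks.** An expression (2) with $v,w\in U^k$, where $1\le k<L$, is computed by a *short subnetwork from layer $k$*. Two neurons in each of the layers $k+1,\dots,L-1$ carry $v$ and $w$, and layer $L$ evaluates the terms of (2). If the space used in Lemma 2 has dimension at least $m$, this takes at most $c+1$ neurons per layer.

Such a subnetwork can be built on idle neurons. One can then *switch* to it by moving $(a,a_0)$ linearly. The output moves along the segment from the old function to the new one.

**Freeing the layers.** For $k=L,L-1,\dots,2$, the following state is reachable: layers $1,\dots,k-1$ are as they were after filling the ranks, and each later layer has at least $m/2$ idle neurons.

For $k=L$, apply Lemma 3 to $U^{L-1}$ and the vectors $(a_j,0)$. Now suppose the state is reached for some $k\ge3$. The output $f$ is a function of $h^{k-1}$, so build a short subnetwork from layer $k-1$ that computes $f$, and switch to it. Layer $k-1$ now affects the output only through the two signals $v,w$. Since $\dim U^{k-2}=m+1$, Lemma 3 makes half of this layer idle. Later layers use at most $c+1\le m/2$ neurons. This is the state for $k-1$.

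**Separating the inputs.** Assume that $\theta$ is generic and that the state for $k=2$ has been reached. If $\alpha>0$, then $h^1$ is already injective.

Let $\alpha=0$. Since $n<2m$, some first-layer neuron $j$ is the only active neuron on at most one input. By genericity, the other neurons separate all inputs except those on which they all vanish. On these inputs, $h^1_j$ is nonzero at most once. Consequently $f=F+\beta h^1_j$ for a scalar $\beta$ and a function $F$ of the other neurons.

Build a short subnetwork for $F$ from those $m-1$ neurons, together with a chain of single neurons copying $h^1_j$, and switch to them. Raise the bias of neuron $j$ by $t$ and lower the bias of the first neuron of the chain by $t$. The output is unchanged, because $\sigma(\sigma(u+t)-t)=\sigma(u)$ for $t\ge0$. For large $t$, the function $h^1_j$ is injective. Also $\dim U^1\ge m$, and each later layer uses at most $c+2\le m/2$ neurons.

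**Fitting.** Let $f^*$ be the mean label at each original input, and zero at the auxiliary ones. It minimizes the risk over all functions, and it is a function of $h^1$. Switch to a short subnetwork from layer 1 that computes $f^*$. By convexity the risk does not increase. This proves the first assertion.

Every component of $\{R<\lambda\}$ is open. It therefore contains a generic point, and hence a global minimum.

Finally, filling the ranks and compressing layer $L$ do not require genericity. They join any $\theta$, at constant risk, to a point with a zero output weight. By Lemma 1, $\theta$ is not an isolated local minimum. ∎

### 6.3 Fully-connected networks above the threshold

#### 6.3.1 Certify that a minimum is isolated

The widths are arbitrary in this step. A *pattern* assigns a symbol $+$, $0$ or $-$ to each pair of a neuron and a sample. The samples with symbol $0$ are the *anchors* of the neuron. A choice of inputs and parameters is *braced* for the pattern if the following hold.

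- All weights are positive, and $\dim U^L=d_L+1$.
- Each preactivation is $\ge0$, $=0$ or $\le0$ according to its symbol.
- Each neuron of layer $l$ has exactly $d_{l-1}$ anchors, and their features $h^{l-1}$ are affinely independent.

It is *exact* if preactivations vanish only at anchors.

For a braced configuration and $r\perp U^L$, define multipliers $g^l_j,\gamma^l_j\in\mathbb R^N$ backward by
$$g^L_j=a_jr,\qquad
\gamma^l_j(i)=\begin{cases}g^l_j(i)&\text{at symbol }+,\\ \alpha g^l_j(i)&\text{at symbol }-,\end{cases}
\qquad\gamma^l_j\perp U^{l-1},\qquad g^{l-1}_k=\sum_jW^l_{jk}\gamma^l_j. \tag{5}$$

The orthogonality condition determines $\gamma^l_j$ uniquely at the anchors. To see this, let $w$ be the incoming vector of the neuron and put $\tilde h(i)=(h^{l-1}(i),1)$. Inductively $g^l_j\perp U^l$, so
$$w\cdot\sum_{i\text{ not an anchor}}\gamma^l_j(i)\tilde h(i)=\langle g^l_j,h^l_j\rangle=0 .$$
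The vectors $\tilde h(i)$ of the anchors form a basis of $w^\perp$, so exactly one combination of them cancels this sum.

For a fixed pattern, the multipliers are linear in $r$ and continuous in the braced configuration and $r$ together. Call $r$ a *certificate* if
$$\alpha g^l_j(i)<\gamma^l_j(i)<g^l_j(i)\quad\text{for every neuron and each of its anchors } i. \tag{6}$$

**Lemma 4.** *Let $r$ be a certificate for an exact braced configuration. For $\theta'$ near $\theta$, the output $f'$ satisfies $\langle r,f'\rangle\ge0$. Equality implies that a rescaling of $\theta'$ has the same hidden layers as $\theta$. Consequently $\theta$ is an isolated local minimum for the labels $y=f-Kr$, for every $K\ge0$.*

*Proof.* Rescale $\theta'$ layer by layer so that $W'^l_{j1}=W^l_{j1}$ for all $l,j$. This operation is continuous and fixes $\theta$. Let $\delta$ be the largest change of a hidden parameter. Let $\kappa$ be the sum of $|u'^l_j(i)|$ over all neurons and their anchors.

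At an anchor,
$$u'^l_j(i)=(w'-w)\cdot\tilde h(i)+w'\cdot(\tilde h'(i)-\tilde h(i)).$$
Evaluation at the anchors has kernel $\mathbb Rw$, so it is injective on vectors whose first entry is zero. Induction over the layers gives $\delta=O(\kappa)$.

Put $T_l=\sum_j\langle g^l_j,h'^l_j\rangle$, so that $T_0=0$. Away from the anchors, no preactivation changes sign. At an anchor, (6) gives $g\sigma(t)-\gamma t\ge c_1|t|$ for a constant $c_1>0$. If $\kappa_l$ is the contribution of layer $l$ to $\kappa$, then
$$T_l-c_1\kappa_l\ \ge\ \sum_j\langle\gamma^l_j,u'^l_j\rangle
=T_{l-1}+\sum_{j,k}(W'^l_{jk}-W^l_{jk})\langle\gamma^l_j,h'^{l-1}_k-h^{l-1}_k\rangle .$$
The equality uses $\gamma^l_j\perp U^{l-1}$, and the last sum is $O(\delta^2)$. Similarly, $\langle r,f'\rangle=T_L+O(\delta\|a'-a\|)$. Hence $\langle r,f'\rangle\ge c_2\delta$ near $\theta$ for some $c_2>0$. This proves the first two claims.

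For $y=f-Kr$,
$$N\,(R(\theta')-R(\theta))=\|f'-f\|^2+2K\langle r,f'\rangle. \tag{7}$$
If this is at most zero, then $f'=f$. So $\langle r,f'\rangle=0$ and $\delta=0$. The output layers then agree, because $\dim U^L=d_L+1$. ∎

**Lemma 5.** *Let $r$ be a certificate for a braced configuration, and let $y=f-Kr$ with $K>0$. For all nearby datasets there are parameters $\theta'$ whose preactivations vanish at their anchors, and which tend to $\theta$ as the perturbation vanishes. For small perturbations, $\theta'$ is an isolated local minimum whenever its preactivations have exactly the signs of the pattern.*

*Proof.* Keep the weights $W^l_{j1}$ and solve the anchor equations layer by layer. Fit the output layer by least squares. All the linear systems involved are nonsingular, so $\theta'$ depends continuously on the data. The residual $f'-y'$ is orthogonal to the new $U^L$ and close to $Kr$. It satisfies (6) by continuity, and Lemma 4 applies. ∎

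Certificates will be assembled from the following pieces. A *tie* is a vector $\rho=\mu-\delta_i$, where $\mu$ is a probability vector on the samples, such that:

- sample $i$ is not an anchor of any neuron;
- $h^l(i)=\sum_v\mu(v)h^l(v)$ for all $l\ge0$;
- for every neuron, each nonzero symbol on the support of $\mu$ equals the symbol of $i$.

**Lemma 6.** *Let $r$ be a sum of ties, and let $v$ be an anchor of a neuron of layer $l$. Consider the ties with $\mu(v)>0$ whose sample $i$ has a symbol $+$ in every layer after $l$. If one of these samples has symbol $+$ at the neuron, the left inequality of (6) holds at $v$. If one has symbol $-$, the right inequality holds.*

*Proof.* A tie is orthogonal to every $U^l$. Let $s^l_j$ be $1$ or $\alpha$ according to the symbol of $i$. Put $G^L_j=a_j$ and $G^{l-1}_k=\sum_jW^l_{jk}s^l_jG^l_j$. Then $g^l_j=G^l_j\rho$ and $\gamma^l_j=s^l_jG^l_j\rho$ solve (5).

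All $G^l_j$ are nonnegative, and $G^l_j>0$ if $i$ has a symbol $+$ in every later layer. At $v$, the tie contributes $(s^l_j-\alpha)G^l_j\mu(v)\ge0$ to $\gamma-\alpha g$ and $(1-s^l_j)G^l_j\mu(v)\ge0$ to $g-\gamma$. Summing over the ties proves the claim. ∎

#### 6.3.2 Construct a deep network that reuses its anchors

Let $m\ge5$. Divide the neurons of each layer into the *sides* $A=\{3,\dots,m\}$ and $B=\{1,2\}$. Put $I_A=(1,2)$ and $I_B=(3,4)$, so that each side $S$ is disjoint from $I_S$. For a parity $\pi\in\{0,1\}$, define
$$\psi^\pi_S(x)=\lambda^\pi\cdot x_{I_S}+\sum_{k\notin I_S}x_k-1,\qquad\lambda^0=(\tfrac13,\tfrac16),\quad\lambda^1=(\tfrac16,\tfrac13).$$

Each side has five *probes* in $\mathbb R^m$. They are supported on $I_S$, where their coordinates are
$$o_S=(2,2),\quad p^0_S=(\tau,0),\quad q^0_S=(0,4),\quad p^1_S=(0,\tau),\quad q^1_S=(4,0),\qquad\tau=\frac{6(1+\alpha)}{2+\alpha}\in[3,4).$$
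Let $V$ consist of $e_1,\dots,e_m$ and the ten probes. Since $\tau\ne4$, each set
$$F^\pi_S=\{e_k:k\notin I_S\}\cup\{o_S,p^\pi_S,q^\pi_S\}$$
is an affine basis of $\mathbb R^m$.

Both $\psi^0_S$ and $\psi^1_S$ vanish at $o_S$ and at $e_k$ for $k\notin I_S$. The pair $(\psi^\pi_S,\psi^{1-\pi}_S)$ equals $(\alpha,-1)/(2+\alpha)$ at $p^\pi_S$ and $(-\frac13,\frac13)$ at $q^\pi_S$. Therefore
$$\psi^{1-\pi}_S(v)\ne0\quad\text{and}\quad\sigma(\psi^{1-\pi}_S(v))=-\psi^\pi_S(v)\qquad\text{for }v\in\{p^\pi_S,q^\pi_S\}. \tag{8}$$
This identity lets one layer move a probe off the kink and the next layer bring it back.

**Lemma 7.** *Let $Z$ be a finite set of nonzero points with nonnegative coordinates of sum at most $\frac12$. For small $\varepsilon>0$, there are inputs $x(v)$, indexed by $v\in V\cup Z$, and $L$ layers of width $m$ with positive weights, with the following properties in each layer $l$. Here $\pi$ is the parity of $l$.*

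*(a) Both $x(v)$ and $h^l(v)$ equal $v+O(\varepsilon)$.*

*(b) The preactivation of neuron $j\in S$ vanishes exactly on $F^\pi_S\setminus\{e_j\}$.*

*(c) For $j,k\ge5$, one has $x(e_k)=u^l(e_k)=e_k$. Moreover, $u^l_j=u^l_k$ at every input with $x_j=x_k$. This includes $x(v)$ for all $v\in V\setminus\{e_j,e_k\}$.*

*(d) For $z\in Z$, one has $x(z)=z$, and $u^l_j(z)$ is positive if $z_j>0$ and negative otherwise.*

*Proof.* Set $x(v)=v-\varepsilon\psi^1_S(v)\mathbf 1_S$ for $v\in\{p^1_S,q^1_S\}$, and $x(v)=v$ for all other points. The induction hypothesis on the features $h$ entering a layer of parity $\pi$ is that $h(v)=v+O(\varepsilon)$ for all $v$, and that
$$h_j(v)=v_j+\varepsilon t_S(v)\qquad(j\in S,\ v\in F^0_S\cup F^1_S).$$
Here $t_S(v)=-\psi^\pi_S(v)+O(\varepsilon)$ for $v\in\{p^\pi_S,q^\pi_S\}$, and $t_S(v)=0$ otherwise. The inputs satisfy this hypothesis with $\pi=1$.

Let $\phi_S$ be the affine function with $\phi_S(h(v))=-t_S(v)$ for $v\in F^\pi_S$. Its coefficients are within $O(\varepsilon)$ of those of $\psi^\pi_S$. Define the layer by
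$$u_j=h_j+\varepsilon\phi_S(h)\qquad(j\in S). \tag{9}$$
Its weights are positive, and (a) persists because all points $v$ have nonnegative coordinates. For $j\in S$ there are three kinds of samples.

- If $v\in F^\pi_S$, then $u_j(v)=v_j$. This is $1$ for $v=e_j$ and $0$ otherwise, and the new $t_S(v)$ is zero.
- If $v\in\{p^{1-\pi}_S,q^{1-\pi}_S\}$, then $u_j(v)=\varepsilon\phi_S(h(v))$. By (8), this is nonzero and the new $t_S(v)$ is $-\psi^{1-\pi}_S(v)+O(\varepsilon)$.
- At every other point, $\psi^0_S$ and $\psi^1_S$ have a common strict sign. It is positive at the probes of the other side, and negative on $Z$ and at $e_k$ for $k\in I_S$. Also $x_j(v)=v_j$. If $v_j>0$, then $u_j(v)>0$ by (a). If $v_j=0$, induction on (9) shows that $u_j(v)$ has that common sign in every layer.

This proves the induction step, (b) and (d). For $k\ge5$, the point $e_k$ lies in all four sets $F^\pi_S$, which gives the first part of (c). The rest holds because all neurons of $A$ use the same function $\phi_A$. ∎

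Fix a small $\varepsilon$ and set $a=\mathbf 1$, $a_0=0$. The result, called the *base network*, is exact and braced.

By (a), each sample has a strictly active neuron in every layer. Since the weights are positive, induction over the layers gives the following property.

**(M)** Near any input with a strictly active neuron in every layer, all preactivations increase strictly in the direction $\mathbf 1$. The neighborhood can be chosen uniformly for nearby parameters.

#### 6.3.3 Hold the kinks in place

*Proof of Theorem 2.* Choose $Z$ as in Lemma 7 with $N-m-40\ge\lceil\log_2m\rceil$ points, whose supports separate every two coordinates. For example, for $t\le\lceil\log_2m\rceil$, let coordinate $j$ of the $t$th point be $\frac1{2m}$ times the $t$th binary digit of $j-1$. Choose the remaining points arbitrarily.

Let $\bar e$ be the mean of $e_5,\dots,e_m$. By (c), its preactivation is $\bar e$ in every layer. The fifteen *centers* are $\bar e$ and the inputs $x(v)$ with $v\in V\setminus\{e_5,\dots,e_m\}$. For each center $x$, add the two *companions* $x\pm\eta\mathbf 1$ as samples. There are now $(m+10)+|Z|+30=N$ inputs, and they are distinct for small $\eta>0$.

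By (M), the configuration is exact and braced for all small $\eta>0$, with one fixed pattern. A companion has the sign of its center where that sign is nonzero. Where it is zero, the two companions have the symbols $+$ and $-$. At $\eta=0$, the configuration is still braced for this pattern.

**The limiting residual.** At $\eta=0$, each companion forms a tie. The vector $\mu$ is the unit mass at its center, or the uniform distribution on $e_5,\dots,e_m$ if the center is $\bar e$. Let $r^0$ be the sum of these thirty ties. Lemma 6 gives every inequality of (6) except
$$\gamma^l_j(e_k)<g^l_j(e_k)\qquad(j,k\ge5,\ j\ne k). \tag{10}$$

For $\eta>0$, let $r^\eta$ equal $-\eta$ on $Z$ and equal $r^0$ on the other samples outside $F^0_A$. Determine it on $F^0_A$ by the condition $r^\eta\perp U^L$, which has a unique solution by (a). Then $r^\eta\to r^0$. So for small $\eta$ it satisfies all the inequalities already obtained.

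**The remaining inequalities.** Since $g^l_j\perp U^l$ and $\gamma^l_j\perp U^{l-1}$,
$$\sum_i\Big[g^l_j(i)\,\sigma(u^l_k(i))-\gamma^l_j(i)\,u^l_k(i)\Big]=0. \tag{11}$$
A term vanishes if $u^l_k(i)=0$, or if $u^l_j(i)$ and $u^l_k(i)$ have the same strict sign. By (c) and (d), the only remaining terms come from $e_k$ and from the set $Z_{jk}$ of points of $Z$ whose support separates $j$ from $k$. Thus (11) reads
$$g^l_j(e_k)-\gamma^l_j(e_k)=-(1-\alpha)\sum_{z\in Z_{jk}}g^l_j(z)\,|u^l_k(z)| .$$

A point $z\in Z$ is never an anchor, so (5) is ordinary backpropagation there. Its residual is negative, the weights are positive, and it has an active neuron in every layer. Hence $g^l_j(z)<0$. As $Z_{jk}$ is nonempty, (10) follows, and $r=r^\eta$ is a certificate.

**The labels.** By Lemma 4, the base network is an isolated local minimum for $y=f-Kr$ and every $K\ge0$. The case $K=0$ is the identifiability statement of Section 5.2. Since $r\perp\mathbf 1$ and $r\perp f$,
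$$R(\theta)=K^2\|r\|^2/N,\qquad\operatorname{Var}(y)=\operatorname{Var}(f)+R(\theta). \tag{12}$$
For large $K$, the ratio $R(\theta)/\operatorname{Var}(y)$ exceeds both $1-\xi$ and $1-1/N$. The minimum is then spurious by (3), and it lies in a spurious valley by Lemma 1. Exactness and these strict bounds persist under small perturbations, so Lemma 5 extends the conclusion to an open set of datasets.

Finally, $\dim U^0=m+1$. By Lemma 2, any labels can be fitted with $N-m$ first-layer neurons, whose combined output is then carried forward. This fits in the network when $N\le2m$. ∎

#### 6.3.4 Count the isolated minima

*Proof of Theorem 3.* Take the base network with $Z=\varnothing$. Replace each of its $m+10$ inputs by the five inputs $x(v)+t\eta\mathbf 1$, $t=-2,\dots,2$.

For each neuron and each of its $m$ old anchors, choose the copy $t=-1$ or $t=1$ as the new anchor. Give the lower copies the symbol $-$ and the higher copies the symbol $+$. Copies of other samples keep their old symbols. This defines $2^{Lm^2}$ patterns, and at $\eta=0$ the base network is braced for all of them.

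Let $r$ equal $(-1,2,-2,2,-1)$ on each group of five. For every pattern, $r$ is the sum of the ties joining the copies $t=\pm1$ to their two neighbors. By Lemma 6 it is a certificate at $\eta=0$. Fix the labels $y=f-Kr$ at $\eta=0$, with $K$ so large that (12) gives $R(\theta)>(1-1/N)\operatorname{Var}(y)$.

Now take $\eta>0$ small enough for all the patterns at once. Lemma 5 gives one network for each pattern, and by (M) it has exactly that pattern. It is therefore an isolated local minimum, and it is spurious by (3). Rescaling preserves anchors, and by (b) the groups containing the anchors of a neuron identify it within its layer. The $2^{Lm^2}$ minima are thus inequivalent.

For the upper bound, Lemma 1 shows that each isolated minimum has a unique rescaling whose hidden incoming vectors have unit length. For each neuron and sample introduce variables $s,t$, and represent the activation by $s^2-\alpha t^2$. Impose
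$$st=0,\qquad s^2-t^2=w\cdot\tilde h,\qquad\|w\|^2=1 .$$
These are equations $E_k=0$ of degree at most 3 in $M=Lm(m+1)+m+1+2NLm$ variables. They determine $s,t$ from $\theta$ up to signs, and the risk becomes a polynomial of degree at most 6. Each isolated minimum gives a strict local minimum of this polynomial on the solution set.

Surround any finite number of these points by small disjoint closed balls. By compactness, for large $\Lambda$ the polynomial $R+\Lambda\sum_kE_k^2$ is greater on each boundary sphere than at its center. Add a small generic linear function. Each ball still contains a critical point, and by Sard's theorem all critical points are nondegenerate. They solve $M$ equations of degree at most 5. Bézout's theorem bounds their number by $5^M=2^{O(Lm^2)}$. ∎

### 6.4 CNNs

*Proof of Theorem 4.* Apply Lemma 7 with $Z=\{e_1/2,\dots,e_m/2\}$. Append one neuron whose anchors are the points of $Z$, and give it output weight 1. By (a), its preactivation can be taken to be $\sum_kh^L_k-\frac12$, up to $O(\varepsilon)$ in each coefficient. It is positive on $V$. The resulting network, of widths $m,\dots,m,1$, is exact and braced.

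Add the companions $x(v)\pm\eta\mathbf 1$ for all $2m+10$ points $v\in V\cup Z$. At $\eta=0$, the vector $r^0$ equal to $2$ on the original points and $-1$ on the companions is a sum of ties. Companions of points of $V$ have a symbol $+$ in every layer, and points of $Z$ are anchors only in the last layer. So $r^0$ is a certificate by Lemma 6.

Form three images with $P=4m+20$ pixels.

1. The first contains each $x(v)$ twice.
2. The second contains the two companions of $x(v)$ in the same positions.
3. The third has every pixel equal to $e_1/2$.

For $\eta>0$ they are affinely independent: the second differs from the first in every pixel, and the third in some but not all. Their pooled features satisfy $\Phi_1>0$, $\Phi_3=0$, and $\Phi_2\to\Phi_1$ as $\eta\to0$. Put
$$\beta=1-\Phi_2/\Phi_1,\qquad\rho=(1-\beta,\,-1,\,\beta),$$
so that $\rho\perp\mathbf 1$ and $\rho\perp\Phi$.

Let $r^\eta(i)$ be the sum over $k$ of $\rho_k$ times the multiplicity of pixel $i$ in image $k$. Then $r^\eta\perp U^{L+1}$ and $r^\eta\to r^0$. For small $\eta>0$ it is therefore a certificate, and the configuration is exact by (M).

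Let $F\in\mathbb R^3$ be the output of this CNN. For any parameters, the CNN output $F'$ and the pixelwise output $f'$ satisfy $\langle\rho,F'\rangle=\frac1P\langle r^\eta,f'\rangle$. Take the labels $F-K\rho$ with $K>0$. By Lemma 4 and the expansion (7), a nearby point of no larger risk has $F'=F$ and, after rescaling, the same hidden layers. Its output layer is also the same, because $\Phi$ is not constant. The minimum is isolated, with risk $K^2\|\rho\|^2/3$.

The construction preceding (3) isolates one companion pixel, so the CNN can output any multiple of $(0,1,0)$. This achieves risk $K^2(\|\rho\|^2-1)/3+O(K)$. Hence the minimum is spurious for large $K$.

Finally, consider a local minimum on two images. If their pooled features differ, optimality of the output layer forces zero risk. If they agree, $(a,a_0)$ can move along a line without changing the outputs or the hidden layers. The proof of Lemma 1 shows that this is impossible at an isolated minimum. ∎

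## 7 Conclusion

The flat spurious minima of [1] can be replaced by isolated ones, at every depth, up to width $N-\log_2N+O(1)$ and not beyond. Spurious valleys disappear at the same width. A second hidden layer therefore lowers the classical width requirement $N$ by $\log_2N+O(1)$, and further layers change it by at most a constant. With $5m+50$ samples, the number of isolated minima can be exponential in the number of parameters.

The examples are worst-case. They use input dimension $m$, their datasets depend on the depth, and no lower bound is given on the height of the barriers. The thresholds for typical data and for fixed input dimension are not determined here.
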